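\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\ED}{\mathsf{ED}}
\newcommand{\Fetch}{\mathsf{Fetch}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{Optimal Locally Decodable Codes for Insertions and Deletions\\ over Large Alphabets}
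\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{Insdel LDC} allows any bit of a message to be recovered from a few symbols of its encoding, after a constant fraction of worst-case insertions and deletions. Blocki et al.\ (\emph{FOCS, 2021}) proved that binary Insdel LDCs with a constant number of queries need exponential length. Gupta (\emph{STOC, 2024}) then ruled out constant-query codes over every fixed alphabet. Neither result constrains a decoder that makes logarithmically many queries, or a code whose alphabet grows with the message.

We prove that an Insdel LDC which encodes $N$ symbols' worth of bits into $m$ symbols needs
\[
\Omega\left(\ceil{\frac{\log N}{\log\log m}}\cdot\ceil{\frac{\log N}{\log(2m/N)}}\right)
\]
queries. This holds for every alphabet and for adaptive decoders. In particular, binary Insdel LDCs of constant rate need $\Omega(\log^2 n/\log\log n)$ queries on $n$-bit messages. To our knowledge, no superlogarithmic bound was known.

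We also show that the bound is optimal up to a constant factor, for every length $m$ above a constant multiple of $N$, when the alphabet may be large and the error fraction is a small constant. The matching codes have adaptive decoders. The same method shows that constant-query Insdel LDCs do exist once symbols may have $n^{\alpha}$ bits, for any fixed $\alpha>0$ and a small enough constant error fraction.
\end{abstract}

\section{Introduction}

A Locally Decodable Code (LDC) protects a message against errors while letting a decoder retrieve any one message bit with few queries \cite{KT00}. The basic problem about these codes is how the number of queries, or \emph{locality}, trades off against the length. This paper studies that problem for insertions and deletions (\emph{insdels}). An insdel decoder faces two difficulties. The symbols it needs may have been destroyed, as with Hamming errors. In addition, it does not know where the surviving symbols are.

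Insdel LDCs were introduced by Ostrovsky and Paskin-Cherniavsky \cite{OPC15}. We use the definition of Blocki, Cheng, Grigorescu, Li, Zheng and Zhu \cite{BCG21}. Write $\ED(y,y')$ for the least number of insertions and deletions that turn $y$ into $y'$.

\begin{definition}[Insdel LDCs]\label{def:ldc}
A map $C\colon\bits^n\to\Sigma^m$ is a \emph{$(q,\delta,\eps)$ insdel LDC} if some randomized algorithm $\Dec$, making at most $q$ possibly adaptive queries to $y$, satisfies
\[
\Pr[\Dec(y,m',i)=x_i]\ge\tfrac12+\eps
\]
for all $x\in\bits^n$, all $i\in[n]$, and all $y\in\Sigma^{m'}$ with $\ED(C(x),y)\le2\delta m$. It is a \emph{$(q,\delta,\eps)$ Hamming LDC} if this is required only for words $y\in\Sigma^m$ that differ from $C(x)$ in at most $\delta m$ positions. We call
\[
N=n/\log|\Sigma|
\]
the \emph{dimension} of the code, so that its rate is $N/m$.
\end{definition}

The constructions of \cite{OPC15,BBG20} compile a Hamming LDC into an Insdel LDC. They attach indices to the symbols and locate each symbol by a noisy binary search. In \cite{BBG20} this multiplies the locality by $O(\log^4m)$.

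In the other direction, Blocki et al.\ \cite{BCG21} proved that binary Insdel LDCs with a constant number $q\ge3$ of queries have length $\exp(\Omega(n^{1/(2q-4)}))$, and that polynomial length forces $q=\Omega(\log n/\log\log n)$. They asked what happens over larger alphabets. Gupta \cite{Gup24} proved that $n$ is bounded once $q$, $\delta$, $\eps$ and $\Sigma$ are fixed. For short codes one also has the bound of Katz and Trevisan \cite{KT00}, extended to adaptive decoders in \cite{DJK02}, which comes from Hamming errors alone and never exceeds $O(\log n)$ queries.

So each of the two difficulties was known to cost about $\log n$ queries at constant rate. We show that the two costs multiply. We also show that, over large alphabets, their product is the right answer throughout the range of lengths.

\subsection{Our results}

For $m\ge N\ge4$ define
\[
\Phi(N,m)=\ceil{\frac{\log N}{\log\log m}}\cdot\ceil{\frac{\log N}{\log(2m/N)}}.
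\]

\subsubsection{Lower bounds over every alphabet}

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
For all $\delta\in(0,1]$ and $\eps\in(0,\frac12]$ there are $c,N_0>0$ such that the following holds. Every $(q,\delta,\eps)$ insdel LDC of dimension $N\ge N_0$ and length $m$, over any alphabet, has $q\ge c\,\Phi(N,m)$.
\end{restatable}

The first factor of $\Phi$ gives $m\ge\exp(N^{\Omega(1/q)})$. This carries the exponential bound of \cite{BCG21} over to all alphabets, with a worse constant in the exponent. The product of the two factors goes beyond the earlier bounds already for binary codes.

\begin{corollary}\label{cor:binary}
Fix $\delta,\eps>0$, and let $C\colon\bits^n\to\bits^m$ be a $(q,\delta,\eps)$ insdel LDC.
\begin{itemize}
\item If $m=O(n)$, then $q=\Omega(\log^2n/\log\log n)$.
\item If $m\le n(\log n)^{O(1)}$, then $q=\Omega(\log^2n/(\log\log n)^2)$.
\end{itemize}
\end{corollary}

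To our knowledge, these are the first superlogarithmic lower bounds on the locality of general Insdel LDCs. We know of no such bound for Hamming LDCs. The errors in the proof depend on the message and on the decoder, so we make no claim about the private-key setting.

\subsubsection{Matching constructions over large alphabets}

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
There are absolute constants $A,\delta_0>0$ such that the following holds for all integers $N\ge A$ and $m\ge AN$. There is a $(q,\delta_0,\frac14)$ insdel LDC of dimension at least $N$ and length at most $m$, with $q\le A\,\Phi(N,m)$. Its decoder is adaptive, and its symbols have at most $N^{O(\log\log N)}$ bits.
\end{restatable}

The function $\Phi$ is non-decreasing in $N$ and non-increasing in $m$. Hence, for $\delta=\delta_0$, $\eps=1/4$ and an unrestricted alphabet, the optimal locality is $\Theta(\Phi(N,m))$ for all $m\ge AN$. The table lists some cases, with $\alpha\in(0,1)$ fixed.

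\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
length $m$ & optimal locality\\ \hline
$AN$ & $\Theta(\log^2N/\log\log N)$\\
$N\cdot2^{(\log N)^{\alpha}}$ & $\Theta((\log N)^{2-\alpha}/\log\log N)$\\
$N^{1+\alpha}$ & $\Theta(\log N/\log\log N)$\\
$\exp(2^{(\log N)^{\alpha}})$ & $\Theta((\log N)^{1-\alpha})$\\
$\exp(N^{\alpha})$ & $\Theta(1)$
\end{tabular}
\end{center}

In particular, for every large enough constant $q$, the optimal length is $\exp(N^{\Theta(1/q)})$. Thus an exponential bound of the shape found in \cite{BCG21} is tight over large alphabets, although over a fixed alphabet no length suffices \cite{Gup24}.

Theorem~\ref{thm:upper} rests on a compiler whose overhead is sublogarithmic, and which can spend length to reduce the overhead to a constant.

\begin{restatable}{theorem}{thmCompiler}\label{thm:compiler}
Let $C_H\colon\bits^n\to\Gamma^M$ be a $(k,\delta,\eps)$ Hamming LDC, where $M$ is sufficiently large in terms of $\delta\in(0,1]$. For every integer $T\ge1$ there is a $(q,\,10^{-6}\delta,\,\eps-e^{-\delta^2M/2})$ insdel LDC $C\colon\bits^n\to\Sigma^m$, with an adaptive decoder, such that
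\[
m=M^T,\qquad|\Sigma|=(M|\Gamma|)^T,\qquad q=k\cdot O_\delta\left(1+\frac{\log M}{\log\log m}\right).
\]
\end{restatable}

For $T=1$ the length is unchanged, and the overhead is $O(\log m/\log\log m)$. Unlike that of \cite{BBG20}, this compiler does not output a binary code. For $T=M^{\Omega(1)}$ the overhead is constant, which gives the following.

\begin{corollary}\label{cor:constant}
For every $\alpha>0$ there are constants $q$ and $\delta>0$ such that, for all large $n$, there is a $(q,\delta,\frac14)$ insdel LDC $C\colon\bits^n\to\Sigma^m$ with an adaptive decoder, $\log|\Sigma|\le n^\alpha$ and $\log m\le n^\alpha$.
\end{corollary}

\subsubsection{Implications for Insdel LCCs}

In an insdel Locally Correctable Code (LCC), the decoder recovers any requested symbol of the codeword. By \cite[Theorem 4]{BCG21}, a $(q,\delta,\eps)$ insdel LCC with $n$-bit messages yields a $(q,\delta,\eps)$ insdel LDC with the same length and alphabet and with $\Omega(n/\log(1/\delta))$-bit messages. Changing $N$ by a constant factor changes $\Phi$ by at most a constant factor. So Theorem~\ref{thm:lower} and Corollary~\ref{cor:binary} hold for insdel LCCs too.

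\subsection{Overview of techniques}

\paragraph{The cost of reaching one block}
We arrange the positions as the leaves of a binary tree, and rotate the interval below each node by a small random amount. When a query enters a subtree for the first time, it lands on a leaf that is spread out over that subtree. We may therefore pretend that the leaf came from a short random list, drawn in advance. Now cut the word into blocks. The first $s\approx\log N/\log\log m$ queries that land in any one block all fall in a set of size $O(\sqrt N)$, which we call the \emph{skeleton}. The skeleton depends on neither the message nor the requested bit. A decoder can leave the skeleton in at most $k\approx q/s$ blocks.

\paragraph{Why the costs multiply}
Reveal some independent skeletons, together with a random $\beta$ fraction of the blocks, where $\beta$ is a little below the rate. This is too little information to predict every message bit. Yet a run of the decoder can be completed from it with probability $\beta^k$. We repeat the run until it completes, and each time we treat the blocks that earlier runs asked for as destroyed. The decoder must tolerate this, and it makes each run depend on fresh blocks. So every bit can be predicted unless $\beta^{-k}\ge N^{\Omega(1)}$. That is the second factor of $\Phi$.

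\paragraph{Searching faster than by bisection}
Let $g(u)$ be the position of the $u$-th codeword symbol in the received word. The function $g$ is monotone. A convexity argument shows that near an average point it is affine, to relative precision $1/b^2$, at all but $b^{O(1)}$ scales. At such a scale, one step of linear interpolation shrinks the search window by a factor of $b$, and we can afford $b=(\log m)^{\Omega(1)}$. Inserted symbols can carry false indices, so the search also backtracks.

\paragraph{Spending length to save queries}
The number of exceptional scales does not depend on how many scales there are. We write the same Hamming codeword on $T$ parallel tracks, each stretched so that it occupies its own range of scales. The decoder picks a track at random, and the adversary cannot disturb most of them. When $T=M^{\Omega(1)}$, constantly many interpolation steps reach any one of the $M$ symbols.

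\subsection{Open questions}

\paragraph{Binary codes}
Our constructions need large symbols. We do not know whether Corollary~\ref{cor:binary} is tight for binary codes. Matching it would in particular give binary Hamming LDCs of constant rate and polylogarithmic locality.

\paragraph{Constants}
We have not optimized any constant. What is the least $q$ for which Insdel LDCs of unbounded dimension exist?

\subsection{Further discussion of related work}

Random errors at all scales are the main tool of \cite{BCG21}, and recursive random cyclic shifts appear in the edit distance lower bound of Andoni, Krauthgamer and Onak \cite{AKO10}. Gupta \cite{Gup24} simulates all queries from one small family, and uses a variance increment to show that few scales matter. The random sampling argument is due to Katz and Trevisan \cite{KT00}; adaptive versions of it appear in \cite{DJK02,DGL21}. Rejection sampling from a public list is a standard device in communication complexity \cite{HJMR10}.

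Our search uses the locally good indices of \cite{BBG20}, interpolation search \cite{PIA78}, and the backtracking walk of Feige, Raghavan, Peleg and Upfal \cite{FRPU94}. Lemma~\ref{lem:flat} is a discrete form of quantitative differentiation, which goes back to Dorronsoro \cite{Dor85}.

The Hamming codes that we compile are auxiliary, and we claim no novelty for them. One is the code obtained from private information retrieval with logarithmic queries \cite{BIK05}, in the geometric form of \cite{WY07}. The other combines multiplicity codes \cite{KSY14}, iterated parity checks \cite{Eli54}, and a redistribution of symbols in the spirit of \cite{AEL95,KMRS17}. We prove both statements so that the parameters can be checked.

\subsection{Organization}

Section~\ref{sec:prelim} collects basic facts. Section~\ref{sec:error} describes the error distribution, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:search} analyzes the search procedure. Section~\ref{sec:upper} gives the constructions, using the Hamming codes of Appendix~\ref{app:hamming}.

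\section{Notation and Preliminary Lemmas}\label{sec:prelim}

Logarithms are to base $2$, and $\cH$ is the binary entropy function. Positions in a word are numbered from $0$, and $y_U$ is the restriction of $y$ to a set $U$ of positions. An LDC is injective, so $N\le m$. We use Hoeffding's inequality in the following form: an average of $r$ independent variables in $[0,1]$ exceeds its mean by $\gamma$ with probability at most $e^{-2\gamma^2r}$.

\begin{proposition}\label{prop:prefix}
Truncating two words of equal length to their first $m$ symbols does not increase $\ED$.
\end{proposition}
\begin{proof}
If the distance is $2D$, then a longest common subsequence omits $D$ symbols of each word. Its first $m-D$ symbols therefore lie in the first $m$ positions of both words.
\end{proof}

The next fact is the information bound of \cite{KT00}.

\begin{proposition}\label{prop:info}
Let $x\in\bits^n$ be uniform, and let $y$ be a word over $\Sigma$ determined by $x$. Let $\xi$ be a random variable that is independent of $x$ and determines a set $U$ of positions. Suppose that for every $i$, some randomized procedure given $(\xi,y_U)$ outputs $x_i$ with probability at least $\frac12+\gamma$. Then
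\[
\E|U|\ge\bigl(1-\cH(\tfrac12+\gamma)\bigr)\,n/\log|\Sigma|.
\]
\end{proposition}
\begin{proof}
By subadditivity and Fano's inequality, the entropy of $x$ given $(\xi,y_U)$ is at most $\cH(\frac12+\gamma)n$. On the other hand, $I(x;y_U\mid\xi)\le\E|U|\cdot\log|\Sigma|$.
\end{proof}

We also need the Hardy--Littlewood maximal inequality.

\begin{proposition}\label{prop:maximal}
Let $e\colon\Z\to\Z_{\ge0}$ have finite sum $\|e\|_1$, and let $\theta>0$. At most $9\|e\|_1/\theta$ integers $t$ satisfy $\sum_{|u-t|\le r}e(u)>\theta r$ for some real $r\ge1$.
\end{proposition}
\begin{proof}
Each such $t$ lies in an interval $I$ of integers with $|I|\le3r<(3/\theta)\sum_{u\in I}e(u)$. Select disjoint intervals from this family greedily, longest first. After each selected interval is tripled in length, they cover all such $t$.
\end{proof}

\section{An Error Distribution with Small Skeletons}\label{sec:error}

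Fix a $(q,\delta,\eps)$ insdel LDC $C\colon\bits^n\to\Sigma^m$. We may assume that its decoder never repeats a query. Put
\[
L=\ceil{\log m},\qquad\bar m=2^L<2m,\qquad\eta=\delta/(4L).
\]
Fix a symbol $0\in\Sigma$, and let $\bar C(x)$ be $C(x)$ padded with this symbol to length $\bar m$. The positions are the leaves of a complete binary tree of depth $L$. We identify a node $v$ with the interval of leaves below it, and count every node among its own ancestors.

\paragraph{Description of the error distribution}
The input is a word $y\in\Sigma^{\bar m}$.
\begin{description}
\item[Step 1] For each node $v$, independently choose $r_v\in\{0,\dots,\floor{\eta|v|}\}$ uniformly. The \emph{rotation} of $v$ is the cyclic shift of the interval $v$ by $r_v$.
\item[Step 2] For $p\in v$, define $\phi_v(p)$ as follows. Apply the rotation of $v$ to $p$, then the rotation of the child that contains the result, and so on down to a leaf. Each $\phi_v$ is a permutation of $v$. Let $\phi$ be the permutation at the root.
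\item[Step 3] Output $y^\phi=(y_{\phi(0)},\dots,y_{\phi(m-1)})$.
\end{description}

\begin{proposition}\label{prop:budget}
If $y$ differs from $\bar C(x)$ in at most $\delta\bar m/4$ positions, then $\ED(C(x),y^\phi)\le2\delta m$ for every choice of rotations.
\end{proposition}
\begin{proof}
The map $\phi$ is a composition of $L$ permutations, each of which rotates all nodes of one depth. Applying one of them to a word costs at most $2\eta\bar m$ insertions and deletions. The substitutions cost at most $\delta\bar m/2$. The total is at most $\delta\bar m\le2\delta m$, and Proposition~\ref{prop:prefix} handles the truncation.
\end{proof}

\begin{lemma}\label{lem:spread}
For every node $v$ and all $p,u\in v$, we have $\Pr[\phi_v(p)=u]\le1/(\eta|v|)$.
\end{lemma}
\begin{proof}
Fix the rotations strictly below $v$. Then different values of $r_v$ give different values of $\phi_v(p)$, and $r_v$ has more than $\eta|v|$ possible values.
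\end{proof}

\paragraph{Simulating the decoder}
We now run $\Dec(y^\phi,m,i)$ while sampling $\phi$ only as needed. Let $\omega$ assign to each node $v$ an infinite list of uniform leaves of $v$, with all entries independent. Call $\phi(p)$ the \emph{image} of a query $p$. A node is \emph{exposed} if it is an ancestor of an earlier image. At any time, exactly the exposed nodes have had their rotations sampled. A new query $p$ is handled as follows.

\begin{enumerate}
\item Starting from the root, follow $p$ through the known rotations until it enters an unexposed node $v$, at a point $p'\in v$. This must happen, since $p$ is new and $\phi$ is injective. Let $\pi$ be the distribution of $\phi_v(p')$.
\item Scan the list of $v$, accepting an entry $u$ with probability $\eta|v|\pi(u)$. This is at most $1$ by Lemma~\ref{lem:spread}. Let $u$ be the first accepted entry.
\item Sample the rotations on the path from $v$ to $u$, conditioned on $\phi_v(p')=u$. Answer the query with $y_u$.
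\end{enumerate}

Each list is scanned at most once, because $v$ becomes exposed. Each entry is accepted with overall probability $\eta$, and the first accepted entry has distribution $\pi$. The event $\phi_v(p')=u$ depends only on the rotations along the path from $v$ to $u$. Hence the simulation is distributed exactly as a run of $\Dec(y^\phi,m,i)$ with random $\phi$.

We say that the simulation \emph{overflows} if it rejects the first $L^2$ entries of some list. In that case we stop it and output $0$. This has probability at most
\begin{equation}\label{eq:overflow}
q(1-\eta)^{L^2}\le qe^{-\delta L/4}.
\end{equation}

Fix a depth $h\le L$, and call the $M=2^h$ nodes of that depth \emph{blocks}.

\begin{lemma}\label{lem:skeleton}
For every integer $s\ge0$ there is a set $S_s(\omega)$ of at most $M(2L^3)^s$ leaves with the following property. In every simulation that uses the lists $\omega$, whatever $y$, $i$ and the other random choices are, the first $s$ images that land in any one block belong to $S_s(\omega)$.
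\end{lemma}
\begin{proof}
Call the first $L^2$ entries of the list of a node its \emph{short list}. Let $S_0=\emptyset$, and let $S_1$ be the union of the short lists of all nodes of depth at most $h$. Then $|S_1|\le2ML^2$. For $a\ge1$, obtain $S_{a+1}$ from $S_a$ by adding the short list of every sibling of an ancestor of a leaf in $S_a$. Then $|S_{a+1}|\le(1+L^3)|S_a|$, which gives the size bound.

We show by induction on $a$ that the $a$-th image $u$ in a block lies in $S_a$. It belongs to the short list of the node $v$ found in step 1. If $v$ has depth at most $h$, then $u\in S_1$. Otherwise the parent of $v$ is exposed and lies within the block of $u$. So this parent is an ancestor of an earlier image $u'$ in the same block, and $u'\in S_{a-1}$. Since $v$ is unexposed, $u'$ lies below the sibling of $v$. Thus $u\in S_a$.
\end{proof}

\section{Lower Bounds for Insdel LDCs}\label{sec:lower}

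We keep the notation of Section~\ref{sec:error}, and take $N$ to be sufficiently large in terms of $\delta$ and $\eps$. Since $\Phi(N,m)\le L^2$, we may assume that $q\le L^2$. The probability in \eqref{eq:overflow} is then at most $\eps/2$.

Choose the number of blocks so that $N^{1/4}\le M<2N^{1/4}$, and put
\[
s=\floor{\frac{\log N}{4\log(2L^3)}},\qquad k=\floor{\frac{q}{s+1}},\qquad
\kappa=1-\cH\Bigl(\frac12+\frac\eps4\Bigr),\qquad\beta=\frac{\kappa N}{4m}.
\]
The \emph{skeleton} $S_s(\omega)$ has at most $2\sqrt N$ leaves. In any simulation, at most $k$ blocks receive more than $s$ images.

\begin{claim}\label{clm:main}
We have $(k+1)\beta^{-k}>\delta M/8$.
\end{claim}
\begin{proof}
Suppose not, and let $J=\ceil{\beta^{-k}}$. Then $(k+1)J\le\delta M/4$.

Let $B$ be a random set that contains each block independently with probability $\beta$. Let $\omega_1,\dots,\omega_J$ be independent families of lists, and put $\xi=(B,\omega_1,\dots,\omega_J)$. Let $U$ consist of all leaves of the blocks in $B$, together with the $J$ skeletons $S_s(\omega_j)$. Then
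\begin{equation}\label{eq:small}
\E|U|\le\beta\bar m+2J\sqrt N\le\kappa N/2+4N^{3/4}<\kappa N.
\end{equation}

We describe a procedure that predicts $x_i$ from $\xi$ and $\bar C(x)_U$. It keeps a set $H$ of blocks, initially empty, and performs up to $J$ trials. In trial $j$, let $y$ be $\bar C(x)$ with all blocks of $H$ overwritten by $0$. The procedure runs the simulation on $y$, with the lists $\omega_j$ and fresh coins. It answers queries as follows.
\begin{itemize}
\item An image in a block of $H$ is answered by $0$.
\item The first $s$ images in any other block are answered from the skeleton, by Lemma~\ref{lem:skeleton}.
\item When a block outside $H$ receives its $(s+1)$-st image, the procedure \emph{tests} whether the block is in $B$. If so, all its symbols are known and the trial continues. If not, the trial dies.
\end{itemize}
If the simulation ends after $k'\le k$ successful tests, the trial \emph{survives} with probability $\beta^{k-k'}$ and dies otherwise. When a trial survives, the procedure outputs its answer and stops. When a trial dies, all blocks tested in it are added to $H$. If all trials die, the output is a uniform bit.

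Fix $x$, and condition on the lists, coins and test results of the first $j-1$ trials, all of which died. This fixes $H$, and $|H|\le kJ\le\delta M/4$. Those trials depended on $B$ only through their tests. So each block outside $H$ still belongs to $B$ independently with probability $\beta$.

Consider the simulation that trial $j$ would perform if it had all of $y$. It is determined by $\omega_j$ and the fresh coins, and so it is independent of $B$. By Proposition~\ref{prop:budget} and \eqref{eq:overflow}, it outputs $x_i$ with probability at least $\frac12+\frac\eps2$. Given this entire simulation, the trial survives with probability exactly $\beta^{k'}\beta^{k-k'}=\beta^k$. Survival is therefore independent of the output. So, given that the trial survives, its answer is correct with probability at least $\frac12+\frac\eps2$.

Some trial survives with probability $1-(1-\beta^k)^J\ge\frac12$. Hence the procedure outputs $x_i$ with probability at least $\frac12+\frac\eps4$. This holds for every $x$ and $i$, with the same $\xi$ and $U$. Proposition~\ref{prop:info} now gives $\E|U|\ge\kappa N$, contradicting \eqref{eq:small}.
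\end{proof}

\thmLower*
\begin{proof}
By Claim~\ref{clm:main}, $(2/\beta)^k>\delta N^{1/4}/8\ge N^{1/5}$. Moreover, $\log(2/\beta)=O_\eps(\log(2m/N))$. Thus $k\ge1$ and
\[
k=\Omega_\eps\left(\ceil{\frac{\log N}{\log(2m/N)}}\right).
\]
The definition of $s$ gives $s+1=\Omega(\ceil{\log N/\log\log m})$. Finally, $q\ge k(s+1)$.
\end{proof}

\section{Searching in a Corrupted Word}\label{sec:search}

In this section every symbol carries a \emph{label} in $\{0,\dots,m-1\}$, and the symbol sent in position $u$ has label $u$. The received word $y$ has length $m'$ and is at distance at most $2\delta'm$ from the sent word, where $\delta'\le1/4$. We set $\theta=10^{-3}$ and let $b\ge2^{17}$ be a power of two.

\subsection{The position function}

Fix a longest common subsequence of the two words. The positions of $y$ that it uses are \emph{genuine}, and the others are \emph{forged}. The labels of the sent word that it omits are \emph{deleted}. Extend $y$ to all of $\Z$ by genuine dummy symbols: position $p<0$ has label $p$, and position $m'+j$ has label $m+j$ for $j\ge0$. Reading a dummy symbol requires no query.

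If $u\in\Z$ is not deleted, let $g(u)$ be the genuine position with label $u$. If it is deleted, let $g(u)=g(u-1)$. Put $a(u)=g(u+1)-g(u)$. Then $a(u)=0$ if $u+1$ is deleted. Otherwise $a(u)-1$ counts the forged positions between $g(u)$ and $g(u+1)$. Hence $g$ is non-decreasing, and $\sum_u|a(u)-1|\le2\delta'm$. Define
\[
e(u)=|a(u)-1|+\#\{\text{forged positions with label }u\}.
\]

\begin{definition}
A label $t\in\{0,\dots,m-1\}$ is \emph{typical} if $\sum_{|u-t|\le r}e(u)\le\theta r$ for every real $r\ge1$.
\end{definition}

By Proposition~\ref{prop:maximal}, at most $36\delta'm/\theta$ labels are not typical. If $t$ is typical, then $e$ vanishes at $t-1$, $t$ and $t+1$. So $t$ is not deleted, and the defining inequality holds for all $r\ge0$. Summing increments gives
\begin{equation}\label{eq:lip}
|g(u)-g(t)-(u-t)|\le\theta|u-t|\qquad\text{for all }u\in\Z.
\end{equation}

\begin{definition}
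A \emph{scale} is a number $W=2^j$ with $j\in\Z$. It is \emph{flat at $t$} if $W\ge b$ and some affine function $\lambda$ satisfies $|g(u)-\lambda(u)|\le W/b^2$ for all integers $u$ with $|u-t|\le4W$. Otherwise it is \emph{rough at $t$}.
\end{definition}

\begin{lemma}\label{lem:flat}
There are at most $b^5m$ pairs $(t,W)$ such that $t$ is typical, $W\ge1/4$, and $W$ is rough at $t$.
\end{lemma}
\begin{proof}
For $z\ge0$ let
\[
\psi(z)=\frac{(z-1)^2}{z+1}=z-3+\frac4{z+1}.
\]
This function is convex, and $0\le\psi(z)\le|z-1|$. For a power of two $V\ge1$ put
\[
A_V(u)=\frac{g(u+V)-g(u)}V,\qquad E_V=\sum_{u\in\Z}\psi(A_V(u)).
\]
Only finitely many terms are nonzero. Convexity gives $E_{2V}\le E_V$, and we have $E_1\le m$.

Let $D=32b^2$. Given $u$ and $V$, put $z_j=A_V(u+jV)$ for $0\le j<D$. The average of these numbers is $\bar z=A_{DV}(u)$. Define
\[
\Delta_V(u)=\frac1D\sum_j\psi(z_j)-\psi(\bar z)=\frac1D\sum_j\frac{4(z_j-\bar z)^2}{(1+z_j)(1+\bar z)^2}.
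\]
The second equality follows by subtracting from $\psi$ its tangent at $\bar z$. We have $\sum_u\Delta_V(u)=E_V-E_{DV}$, so telescoping gives
\begin{equation}\label{eq:energy}
\sum_V\sum_u\Delta_V(u)\le m\log D.
\end{equation}

Now let $t$ be typical and $W\ge D/8$. Take $V=8W/D$ and $u=t-4W$. By \eqref{eq:lip}, $\bar z\le1+\theta$. The Cauchy--Schwarz inequality gives
\[
\Bigl(\frac1D\sum_j|z_j-\bar z|\Bigr)^2\le\Bigl(\frac1D\sum_j\frac{(z_j-\bar z)^2}{1+z_j}\Bigr)(1+\bar z)=\frac{(1+\bar z)^3}4\Delta_V(u)\le4\Delta_V(u).
\]
Let $\lambda$ be the affine function that agrees with $g$ at $t\pm4W$. At the points $u+jV$ with $0\le j\le D$, we get $|g-\lambda|\le16W\sqrt{\Delta_V(u)}$. Between consecutive such points, monotonicity bounds the additional error by $\bar zV\le16W/D$. Hence $W$ is flat at $t$ whenever $\Delta_V(t-4W)\le D^{-2}$.

By \eqref{eq:energy}, there are at most $D^2m\log D$ rough pairs with $W\ge D/8$. There are at most $m\log D$ pairs with $1/4\le W<D/8$. For $b\ge2^{17}$ the total is at most $b^5m$.
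\end{proof}

\subsection{The search procedure}

Let $t$ be a target label, $c$ an integer and $W$ a scale. A \emph{probe at $(c,W)$} reads a uniformly random position $p\in\Z$ with $|p-c|<W$. There are at least $W$ such positions. Let $u$ be the label that it finds. The probe is \emph{accepted} if $|u-t|\le4W$, and \emph{rejected} otherwise. Its \emph{estimate} is $p+t-u$. We call the pair $(c,W)$ \emph{centered} if $|c-g(t)|<W$.

\begin{lemma}\label{lem:probe}
If $t$ is typical, then a probe at $(c,W)$ has the following properties.
\begin{enumerate}
\item It is both forged and accepted with probability at most $4\theta$.
\item If $(c,W)$ is centered, it is rejected with probability at most $4\theta$.
\item If it is genuine and accepted, its estimate is within $4\theta W$ of $g(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the whole word, at most $4\theta W$ forged positions have a label within $4W$ of $t$. This gives the first item. The third follows from \eqref{eq:lip}.

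For the second item, if $W\le1$ then $p=g(t)$ and the probe is accepted. Otherwise $|p-g(t)|<2W$, so by \eqref{eq:lip} the position $p$ lies strictly between $g(t-4W)$ and $g(t+4W)$. Every genuine position in this range is accepted, and the range contains at most $4\theta W$ forged positions.
\end{proof}

\paragraph{Description of the search}
The search keeps a stack. At the start it contains only a given pair $(c_0,W_0)$. Every later entry consists of a pair and a stored symbol. In each \emph{round}, let $(c,W)$ be the pair on top.
\begin{description}
\item[Step 1] Make two independent probes at $(c,W)$, with positions $p_1,p_2$ and labels $u_1,u_2$. If either is rejected, pop the top entry (unless it is the initial one) and end the round.
\item[Step 2] If $u_1\ne u_2$, let $c'$ be an integer nearest to
\[
\hat p=\frac{(u_2-t)p_1+(t-u_1)p_2}{u_2-u_1},
\]
and make a third probe at $(c',W/b)$. If it is accepted, push its estimate with the scale $W/b$ and the symbol it read, and end the round.
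\item[Step 3] Push the estimate of the first probe with the scale $W/2$ and the symbol it read.
\end{description}

\begin{lemma}\label{lem:search}
Let $t$ be typical, let $(c_0,W_0)$ be centered, and let $R>0$. Suppose that there are at most $\ell$ scales in $(R/4,W_0]$, and that at most $\rho$ of them are rough at $t$. Run the search for $Z\ge10(1+\rho+\ell/\log b)$ rounds. Then, with probability at least $1-e^{-Z/200}$, more than half of the symbols on the final stack are genuine and have labels within $R$ of $t$.
\end{lemma}
\begin{proof}
Call a round \emph{faulty} if one of the following occurs:
\begin{itemize}
\item some probe is forged and accepted;
\item some probe at a centered pair is rejected;
\item $W\ge b$ and $|p_1-p_2|<100W/b$.
\end{itemize}
Given any history, a round is faulty with probability at most $24\theta+201/b\le1/30$, by Lemma~\ref{lem:probe}. So the number $F$ of faulty rounds is dominated by a binomial variable. By Hoeffding's inequality, $F\le Z/10$ with probability at least $1-e^{-Z/200}$. Assume that this holds.

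\begin{claim}\label{clm:fast}
If a non-faulty round pushes an entry and $W$ is flat at $t$, then the new scale is $W/b$.
\end{claim}
\begin{proof}[Proof of the claim]
The first two probes are accepted and genuine, so $p_j=g(u_j)$ and $|u_j-t|\le4W$. Let $\lambda$ witness flatness. Comparing it with $g$ at $t\pm4W$ shows that its slope is at most $2$ in absolute value. Therefore
\[
100W/b\le|p_1-p_2|\le2|u_1-u_2|+2W/b^2,
\]
and $|u_1-u_2|\ge49W/b$. So the absolute values of the coefficients of $p_1$ and $p_2$ in $\hat p$ sum to at most $b/6$. Interpolation is exact for $\lambda$, which gives
\[
|\hat p-g(t)|\le(1+b/6)\,W/b^2<W/(2b).
\]
Since $g(t)$ is an integer, $|c'-g(t)|\le2|\hat p-g(t)|<W/b$. The third probe is thus made at a centered pair, and it is accepted.
\end{proof}

Call an entry \emph{clean} if it was pushed in a non-faulty round. Clean entries are centered, by the third item of Lemma~\ref{lem:probe}. A non-faulty round with a centered top entry always pushes. So a non-faulty round that does not push removes an entry created in a faulty round, and this happens at most $F$ times. Hence at least $Z-2F$ clean entries are pushed. They can be removed only in faulty rounds, so at least $Z-3F\ge0.7Z$ of them remain at the end.

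Consider a remaining clean entry, and let $W$ be the scale of the entry just below it. Its symbol is genuine and has a label within $4W$ of $t$. So it is as required unless $W>R/4$. Scales strictly decrease up the stack. Among the clean entries with $W>R/4$, at most $\rho$ therefore have $W$ rough. By Claim~\ref{clm:fast}, at most $1+\ell/\log b$ have $W$ flat. These are at most $Z/10$ entries in total. Thus at least $0.6Z$ of the at most $Z$ stored symbols are as required.
\end{proof}

\section{Constructions of Insdel LDCs}\label{sec:upper}

\subsection{From Hamming errors to insertions and deletions}

\thmCompiler*
\begin{proof}
Put $\delta'=10^{-6}\delta$ and $\gamma=\delta/24$. Let $b$ be the largest power of two with $b^6\le\log m=T\log M$. Since $M$ is large, so is $b$. Let
\[
Z=\ceil{10+30\frac{\log M}{\log b}+200\ln\frac1\gamma}.
\]

\paragraph{Encoder}
Write $u\in\{0,\dots,m-1\}$ in base $M$ as $u=\sum_{\tau<T}u^{(\tau)}M^\tau$. Define
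\[
C(x)_u=\bigl(u,\ C_H(x)_{u^{(0)}},\ \dots,\ C_H(x)_{u^{(T-1)}}\bigr).
\]
The first component is the label. We call the others tracks $0,\dots,T-1$.

\paragraph{Decoder}
The decoder runs the Hamming decoder. It answers a query $j$ by the procedure $\Fetch(j)$, using independent coins for different $j$ and reusing the answer if $j$ is repeated.
\begin{description}
\item[Step 1] Choose $\tau\in\{0,\dots,T-1\}$ and $p\in\{0,\dots,m'-1\}$ uniformly. Read the label $u$ at position $p$. Let $t$ be $u$ with its digit $u^{(\tau)}$ replaced by $j$.
\item[Step 2] Let $W_0$ be the least power of two with $W_0\ge2M^{\tau+1}$. Search for $t$ for $Z$ rounds, starting from $(p,W_0)$.
\item[Step 3] Return a most frequent value of track $\tau$ among the symbols on the stack, or an arbitrary value if there are none.
\end{description}
The decoder makes at most $k(1+3Z)$ queries, which is the stated bound.

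\paragraph{Analysis}
Fix $x$ and a received word, and let $j$ be uniform. We show that $\Fetch(j)\ne C_H(x)_j$ with probability at most $\delta/2$.

Since $m'\ge m/2$, the position $p$ is forged with probability at most $4\delta'$. Given $\tau$, a particular value of $t$ arises from one value of $j$ and from $M$ labels $u$. So for all $\tau_0$ and $t_0$,
\begin{equation}\label{eq:density}
\Pr[p\text{ is genuine},\ \tau=\tau_0,\ t=t_0]\le\frac1T\cdot\frac1M\cdot\frac M{m'}\le\frac2{Tm}.
\end{equation}
Let $R=\max\{\gamma M^\tau,1/2\}$, and call the scales in $(R/4,W_0]$ \emph{relevant} for $\tau$. They are at least $1/4$ and lie in $(\gamma M^\tau/4,\,4M^{\tau+1})$. For large $M$ there are at most $2\log M$ of them, and each scale is relevant for at most two values of $\tau$.

We use \eqref{eq:density} to bound three bad events, each intersected with the event that $p$ is genuine.
\begin{itemize}
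\item The label $t$ is not typical. This has probability at most $72\delta'/\theta$.
\item Some integer $u'$ with $|u'-t|\le R$ has $\floor{u'/M^\tau}\ne\floor{t/M^\tau}$. This holds for at most a $2\floor R/M^\tau\le2\gamma$ fraction of the labels $t$. So it has probability at most $4\gamma$.
\item The label $t$ is typical, and more than $\log M/\log b$ relevant scales are rough at $t$. Count these scales, taking the count to be $0$ unless $p$ is genuine and $t$ is typical. By Lemma~\ref{lem:flat}, its expectation is at most $4b^5/T\le4(\log M)/b$. By Markov's inequality, the event has probability at most $4(\log b)/b\le\gamma$.
\end{itemize}

Suppose that $p$ is genuine and no bad event occurs. By \eqref{eq:lip}, $|p-g(t)|\le(1+\theta)|u-t|<W_0$. So Lemma~\ref{lem:search} applies, with $\ell=2\log M$ and $\rho=\log M/\log b$. With probability at least $1-\gamma$, a majority of the stored symbols are then genuine and have labels whose digit $\tau$ equals $j$. All these symbols carry $C_H(x)_j$ on track $\tau$. The total failure probability is at most
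\[
4\delta'+72\delta'/\theta+6\gamma\le\delta/2.
\]

Now imagine running $\Fetch(j)$ in advance for all $M$ values of $j$. The runs are independent, and the expected number of wrong answers is at most $\delta M/2$. By Hoeffding's inequality, there are more than $\delta M$ wrong answers with probability at most $e^{-\delta^2M/2}$. Otherwise the Hamming decoder outputs $x_i$ with probability at least $\frac12+\eps$.
\end{proof}

\subsection{Codes that meet the lower bound}

We apply the compiler to the following Hamming codes, which are constructed in Appendix~\ref{app:hamming}.

\begin{restatable}{proposition}{propPIR}\label{prop:pir}
For every $\alpha>0$ there are constants $k$ and $\delta>0$ such that, for all large $n$, there is a $(k,\delta,\frac13)$ Hamming LDC with $n$-bit messages, length between $n$ and $n^{O_\alpha(1)}$, and symbols of at most $n^\alpha$ bits.
\end{restatable}

\begin{restatable}{proposition}{propHamming}\label{prop:hamming}
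There is an absolute constant $A_1$ such that the following holds. Let $M$ be a power of two, and let $1\le K\le M/A_1$. There is a $(k,\frac18,\frac13)$ Hamming LDC of length $M$ and dimension at least $K$, with $k=O(\log M/\log(M/K))$. Its symbols have $w$ bits, where $\log M\le w\le M^{O(\log\log M)}$.
\end{restatable}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Use Proposition~\ref{prop:pir} with $\alpha/3$ in place of $\alpha$, and apply Theorem~\ref{thm:compiler} with $T=\ceil{n^{\alpha/3}}$. Here $\log M=O_\alpha(\log n)$ and $\log\log m\ge(\alpha/3)\log n$, so $q=O_\alpha(1)$. Both $\log m$ and $\log|\Sigma|$ are at most $T(\log M+n^{\alpha/3})\le n^\alpha$ for large $n$.
\end{proof}

\thmUpper*
\begin{proof}
Let $M$ be the largest power of two not exceeding $\min\{m,N^5\}$. Put
\[
T=\min\{N,\floor{\log m/\log M}\},\qquad K=2TN.
\]
Apply Theorem~\ref{thm:compiler} to the code of Proposition~\ref{prop:hamming}; we check below that $M/K\ge A_1$. The result has length $M^T\le m$. Its symbols have $T(\log M+w)\le2Tw$ bits, and its messages have at least $Kw$ bits. So its dimension is at least $N$, and the symbol size is as stated. It tolerates $\delta_0=10^{-6}/8$ with advantage at least $1/4$ when $A$ is large.

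Suppose first that $m\le N^5$. Then $M>m/2$ and $T=1$, so $M/K>m/(4N)\ge A/4$. Hence $k=O(\log N/\log(2m/N))$, and the overhead of the compiler is $O(\log N/\log\log m)$.

Suppose now that $m>N^5$. Then $M/K\ge N^3/4$, so $k=O(1)$. Moreover, $T\log M\ge\min\{N,\frac12\log m\}$. So the overhead is $O(1+\log N/\log\log m)$.

In both cases $q=O(\Phi(N,m))$, with an absolute implied constant.
\end{proof}

\appendix

\section{Hamming LDCs over Large Alphabets}\label{app:hamming}

The Hasse derivative $F^{(e)}$ of a polynomial $F$ is the coefficient of $Y^e$ in $F(X+Y)$, and its order is $|e|$. We say that $F$ \emph{vanishes to order $s$} at a point if all derivatives of order less than $s$ are zero there. We use the following facts from \cite{DKSS13}.
\begin{itemize}
\item If $F$ vanishes to order $s$ at a point, then $F^{(e)}$ vanishes there to order $s-|e|$.
\item Composing with an affine map does not lower the order of vanishing.
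\item If $S$ is a finite subset of the field, then a polynomial of degree less than $s|S|$ that vanishes to order $s$ on all of $S^v$ is zero. This is the multiplicity Schwartz--Zippel lemma.
\end{itemize}

\propPIR*
\begin{proof}
Fix an odd prime $p$ with $1/(p-1)<\alpha$. As $\beta\to0$, the ratio $\cH(\beta/(p-1))/\cH(\beta)$ tends to $1/(p-1)$. Fix $\beta\in(0,\frac12)$ for which it is less than $\alpha$. Let $v$ be least such that $\binom vd\ge n$, where $d=\floor{\beta v}$. Then $n=2^{(\cH(\beta)+o(1))v}$.

Index the message bits by $d$-subsets $I\subseteq[v]$, and let $F=\sum_Ix_I\prod_{j\in I}X_j$ over $\F_p$. Then $F(\mathbf 1_I)=x_I$. The symbol at $a\in\F_p^v$ lists the derivatives of $F$ at $a$ of order at most $\floor{d/(p-1)}$. Since $F$ is multilinear, this takes $O(2^{\cH(\beta/(p-1))v})\le n^\alpha$ bits. The length is $p^v$.

To decode, choose $a$ uniformly and query the points $\mathbf 1_I+\lambda a$ with $\lambda\ne0$. The answers determine the univariate polynomial $F(\mathbf 1_I+\lambda a)$, because $(p-1)(\floor{d/(p-1)}+1)>d$. Each query is uniform, so $\delta=1/(6p)$ works.
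\end{proof}

\propHamming*
\begin{proof}
Take $A_1\ge10^4$ large, so that $M$ is large as well. Put $v=2\log M$. Let $k_0$ be the least power of two with $k_0\ge4v/\ln(M/K)$. Then $2\le k_0\le v$. We build a code with locality $O(k_0)$.

\paragraph{A code with smooth queries}
Let $r=2v$, $d=rk_0-1$ and $s=v(k_0+1)$, so that $2s=d+r+1$. Let $P$ be the space of homogeneous polynomials of degree $d$ in $X_0,\dots,X_v$ over $\F_2$. For $F\in P$ and nonzero $a\in\F_2^{v+1}$, the \emph{block} of $F$ at $a$ is the class of $F$ modulo the members of $P$ that vanish to order $s$ at $a$.

If $a_j=1$, then $F$ vanishes to order $s$ at $a$ exactly when its dehomogenization at $X_j=1$ does. So a block can be written with $w_0=\binom{s-1+v}v$ bits. Moreover,
\begin{equation}\label{eq:rate}
\frac{\dim P}{w_0}=\prod_{j=1}^v\frac{d+j}{s-1+j}\ge\Bigl(\frac{2k_0}{k_0+2}\Bigr)^v\ge2^ve^{-2v/k_0}\ge2^v\sqrt{K/M}.
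\end{equation}

Fix a basis of $\F_{k_0}$ over $\F_2$. Consider the linear functionals on $P$ that return one coordinate of $F^{(e)}(1,z)$, where $z\in\F_{k_0}^v$ and $|e|<r$. Since $d<rk_0$, only $F=0$ is annihilated by all of them. So they contain a basis of the dual space of $P$. We take the values of this basis as the message bits.

Consider a message bit, with its $z$ and $e$. Expanding in the basis of $\F_{k_0}$ shows that $(1,z)$ lies in the $\F_{k_0}$-span of some subspace $V\subseteq\F_2^{v+1}$ with $|V|=k_0$. We claim that, for each $a\notin V$, the blocks at the points of $a+V$ determine the bit.

By linearity, it suffices to show that $F^{(e)}(1,z)=0$ whenever $F$ vanishes to order $s$ on $a+V$. Let $a_1,a_2,\dots$ be a basis of $V$, and consider the homogeneous polynomial
\[
Q(Y_0,Y_1,\dots)=F^{(e)}\Bigl(Y_0a+\sum_jY_ja_j\Bigr).
\]
Its restriction to $Y_0=1$ has degree at most $d-|e|<2(s-|e|)$. It also vanishes to order $s-|e|$ at every point over $\F_2$. So this restriction is zero, and $Q=0$ by homogeneity. In particular $F^{(e)}(1,z)=0$, which proves the claim.

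The decoder chooses $a\notin V$ uniformly. Each of its $k_0$ queries then equals any given point with probability at most $2^{-v}$.

Finally, encode $M\log M$ independent messages in parallel. A block now has $w_1=w_0M\log M$ bits. By \eqref{eq:rate}, the number of message bits is $n\ge2^v\sqrt{K/M}\,w_1$.

\paragraph{Recovering erased blocks}
Let $J=\ceil{\log\log(100k_0)}$. Consider the tensor product of the single parity check codes of lengths $2,4,\dots,2^J$. Its length $E=2^{J(J+1)/2}$ is at most $v$ for large $M$. Its dimension is $E'=E\prod_{l\le J}(1-2^{-l})\ge E/4$. Split the blocks into $G=\ceil{2^{v+1}/E'}$ groups of size $E'$, padding with zero blocks, and encode each group systematically. This gives $S=GE$ \emph{cells} of $w_1$ bits each, with $2\cdot2^v\le S\le10\cdot2^v$.

Define recovery procedures as follows. The procedure $\Rec_0$ reads a cell, and fails if the cell is erased. The procedure $\Rec_l$ first runs $\Rec_{l-1}$ on the cell. If that fails, it runs $\Rec_{l-1}$ on all the other $2^l-1$ cells of its line in direction $l$. It returns their sum if all of these succeed, and fails otherwise. Both failure and the number of reads are monotone in the set of erased cells, and there are at most $E$ reads.

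Suppose that the cells are erased independently, with a common probability of at most $1/8$. The calls made by $\Rec_l$ inspect disjoint sets of cells. So its failure probability $f_l$ and its expected number of reads $c_l$ satisfy
\[
f_l\le2^lf_{l-1}^2,\qquad c_l\le c_{l-1}(1+2^lf_{l-1}).
\]
By induction, $2^{l+2}f_l\le2^{-2^l}$. Hence $f_J\le1/(400k_0)$ and $c_J\le2$.

\paragraph{Placing the cells}
Assign each cell to one of the $M$ code positions, independently and uniformly. For a set $X$ of at most $M/8$ positions, erase the cells assigned to $X$. We claim that some assignment has these properties for all such $X$:
\begin{enumerate}
\item $\Rec_J$ fails on at most $S/(200k_0)$ cells;
\item the number of reads of $\Rec_J$, summed over all cells, is at most $3S$;
\item every position receives at most $2S/M$ cells.
\end{enumerate}
Indeed, the $G\ge M^2/v$ groups are independent. For fixed $X$, Hoeffding's inequality bounds the probabilities that the first two properties fail by $e^{-2G/(400k_0)^2}$ and $e^{-2G/E^2}$. Both are $o(2^{-M})$. The third property fails with probability $o(1)$ by the Chernoff bound, since $S/M\ge2M$. Fix such an assignment.

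\paragraph{Detecting wrong cells}
View each cell as a polynomial of degree less than $M/8$ over the field with $2^{8w_1/M}\ge M$ elements. Fix distinct field elements $\alpha_0,\dots,\alpha_{M-1}$. Position $j$ of the codeword stores the cells assigned to it, and also the value at $\alpha_j$ of each of the $S$ cells. This fits in $w=10Sw_1/M$ bits. Therefore
\[
n\ge2^v\sqrt{K/M}\,w_1\ge\sqrt{K/M}\cdot Mw/100\ge Kw.
\]
The bounds on $w$ follow from $1\le w_0\le(e(k_0+2))^v$.

\paragraph{Decoder}
The decoder reads $h=\ceil{8\ln(20k_0E)}=O(k_0)$ independent uniform positions. It then chooses the coset $a+V$ and runs $\Rec_J$ on its $k_0$ blocks. A cell that it reads is treated as erased if it disagrees with the stored values in at least half of the $h$ sampled positions. The decoder gives up after $600k_0$ cell reads.

Let $X$ be the set of corrupted positions, so $|X|\le M/8$. A correct cell disagrees with a uniform position with probability at most $1/8$. A wrong cell agrees with probability at most $1/8+1/8$. So each cell is misjudged with probability at most $e^{-h/8}$. The groups that meet the coset contain at most $k_0E$ cells. With probability at least $19/20$, all of them are judged correctly. In that case every cell treated as erased is assigned to $X$, and every value returned by $\Rec_J$ is correct.

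By monotonicity, it remains to consider the run in which all cells assigned to $X$ are erased. There, some recovery fails with probability at most $k_02^{-v}S/(200k_0)\le1/20$. The expected number of reads is at most $k_02^{-v}\cdot3S\le30k_0$, so the limit on reads is exceeded with probability at most $1/20$. Altogether the decoder errs with probability at most $3/20<1/6$.
\end{proof}

\end{document}
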